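Claude

*Autonomous unpublished manuscript*

Article

# A Window Level Decomposition for Stochastic Hydrothermal Unit Commitment: An Additive Approximation Scheme and a Conditional Doubly Exponential Lower Bound

**Abstract:** Two-stage stochastic hydrothermal unit-commitment problems are solved in practice to a fixed tolerance, and we study how much work this requires. We assume penalized water balances, no water travel delays, and bounded up, down, and ramping times. Let $T$ be the horizon and $\kappa$ an explicit cost rate that does not depend on the horizon, the number of scenarios, or the reservoir volumes. We give a level decomposition that certifies an additive gap $\varepsilon\kappa T$ in $O(\varepsilon^{-2})$ rounds. Each round solves independent problems over windows of $2^{O(1/\varepsilon)}$ periods. For a fixed number of binary statuses per period and explicitly listed scenarios, this yields a randomized approximation scheme that is polynomial in the input and doubly exponential in $1/\varepsilon$. We then show that both exponentials are needed, even with one thermal unit. Temporal Lagrangian bounds require windows of $2^{\Omega(1/\varepsilon)}$ periods. Under the Exponential Time Hypothesis (in its randomized form for randomized algorithms), no algorithm reaches this accuracy in time $2^{2^{\varepsilon^{-c}}}$ times a polynomial, for any $c<1/3$. The proof makes linear hydro recourse execute a sum-check protocol on the commitment.

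**Keywords:** stochastic programming; hydrothermal unit commitment; level decomposition; approximation scheme; computational complexity

## 1. Introduction

In the stochastic hydrothermal unit-commitment (SHTUC) problem, an operator fixes the statuses of its plants and then dispatches power and water in each scenario. Colonetti, Finardi, and de Oliveira [1] solve week-long instances with 256 scenarios to a 1% gap. They extend the asynchronous level method of Reference [2] to mixed-integer sets and prove convergence by compactness. This leaves open how the work needed for a fixed tolerance depends on the horizon, the scenarios, and the reservoirs.

For methods whose cuts each span the whole horizon, the dependence can be exponential. Take one cost-free unit that produces exactly 1 when on, a load of $1/2$, and unit penalties on imbalance. The recourse function is $\sum_t|x_t-1/2|$, and the optimal value is $T/2$. Every subgradient cut has the form $\sum_t\sigma_t(x_t-1/2)$ with $|\sigma_t|\le1$. By Hoeffding's inequality, it reaches $T/4$ on at most a fraction $e^{-T/8}$ of the commitments. Certifying a 50% gap therefore takes $e^{T/8}$ cuts. Related lower bounds appear in References [3,4].

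Exact unit commitment is strongly NP-hard [5]. Shapley–Folkman bounds [6,7] control the error of convexification, but they grow with the number of coupling constraints, hence with the number of scenarios. Fast specialized methods exist for hydro commitment [8]. The closest algorithmic idea to ours is temporal decomposition [9], which cuts the horizon into windows. The obstacle to a guarantee is water: a reservoir links distant windows, and it does so differently in every scenario.

We prove three results for the model of Section 2, which has penalized water balances, no travel delays, and bounded up, down, and ramping times.

1. An additive gap $\varepsilon\kappa T$ is certified in $O(\varepsilon^{-2})$ rounds of independent window problems. With $H$ reservoirs, the window length is at most $\min\{2^{O(1/\varepsilon)},(80/\varepsilon)^{3H+1}\}$ (Theorem 1).
2. The window length $2^{\Theta(1/\varepsilon)}$ is optimal for temporal Lagrangian bounds (Theorem 2).
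3. Under the Exponential Time Hypothesis, every algorithm that is polynomial in the input needs a doubly exponential dependence on a power of $1/\varepsilon$ (Theorem 3). This holds with a single binary variable per period.

To our knowledge, neither an approximation scheme for arbitrary reservoir volumes nor such a lower bound was known for this problem.

Several ingredients are borrowed. The choice of window adapts the averaging argument of Baker [10] to storage time scales. The recovery step uses randomized rounding [11], together with the principle that integration absorbs fast switching [12]. The level iteration follows References [13,14]. The lower bound uses the sum-check protocol and multilinear encodings [15,16], relaxed to local distributions as in linear-programming decoding [17]. The new point is that this convex relaxation remains sound and can be realized by hydro cascades.

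Section 2 presents the method and its analysis. Section 3 constructs the hard systems, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Materials and Methods

There are periods $t=1,\dots,T$ and explicitly listed scenarios $s$ with probabilities $p_s>0$. The first stage fixes $n$ binary statuses per period, for thermal units and hydro plants. All operating decisions belong to the second stage. As in Reference [1], the constraints form three groups.

**(A)** Each thermal unit $g$ has output limits $0\le\underline P_g\le\overline P_g$, minimum up and down times, ramp limits, and start-up and shutdown output limits. Its start-up cost is $CS_g\ge0$ and its generation price is $C_g\ge0$.

**(B)** Linear constraints within each period describe turbine discharge, spillage, hydro production, and the network. They do not involve volumes. Hydro generation may be curtailed. Every bus has unlimited load shedding and surplus at price $CL\ge0$.

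**(C)** Each hydro plant $h$ has a given initial volume and satisfies

$$v_{hts}=v_{h,t-1,s}+a_{hts}+r_{hts},\qquad 0\le v_{hts}\le V_h. \tag{1}$$

The net inflow $a_{hts}$ is the natural inflow, plus upstream releases, minus the plant's own release. The slack $r_{hts}$ costs $\Lambda_h|r_{hts}|$, with $\Lambda_h>0$. We call the plant a *reservoir* if $V_h>0$ and *run-of-river* otherwise. The number of reservoirs is $H$.

The objective is the expected sum of these costs and a future cost $F_s$ of the final volumes. Its minimum is $f_*$. Reference [1] has $r=0$, a case to which we return in Section 2.3.

**Hypothesis 1 (H1).** *Water has no travel delay, and the constraints (B) imply $|a_{hts}|\le\Phi_h$, with $\Phi_h>0$.*

**Hypothesis 2 (H2).** *For an integer $D\ge1$, all minimum up and down times are at most $D$, and all ramp limits are at least $(\overline P_g-\underline P_g)/D$. Start-up and shutdown limits are at least $\underline P_g$, and initial outputs respect the output limits.*

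**Hypothesis 3 (H3).** *The problem is feasible, its data are rational, and each $F_s$ is finite, convex, and piecewise affine.*

Define

$$\kappa_0=\sum_g\big[CS_g+3D(C_g+CL)\overline P_g\big],\qquad \kappa=\kappa_0+\sum_{h:V_h>0}\Lambda_h\Phi_h,$$

and assume $\kappa>0$. We measure errors against $\kappa T$. This gives a relative guarantee whenever $f_*$ is at least a fixed fraction of $\kappa T$.

### 2.1. The Window Level Decomposition

The *storage time* of plant $h$ is $\tau_h=\min\{V_h/\Phi_h,T\}$. For a window length $\ell$, put

$$\mathrm{err}(\ell)=\frac{2\kappa_0}{\ell}+\sum_h\Lambda_h\Phi_h\,\chi(\tau_h/\ell),\qquad 
\chi(u)=\begin{cases}3u,&u<1,\\ 34/\sqrt u,&u\ge1.\end{cases} \tag{2}$$

Suppose $\ell\le T$. Cut the horizon into windows of $\ell$ periods, the last possibly shorter. A plant is *fast* if $\tau_h<\ell$ and *slow* otherwise.

A *window plan* specifies the statuses and the dispatch of all scenarios in one window. It satisfies (B), and it satisfies (A) for transitions inside the window. No initial thermal state is imposed, and no start-up is charged in the first period. It also satisfies (1) for fast plants, with entering volumes chosen freely in $[0,V_h]$. The volumes and slacks of slow plants are not part of a plan.

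Let $\omega$ denote a choice of one plan per window. Write $c(\omega)$ for its expected cost and $a(\omega)$ for its array of net inflows to slow plants.

For any such array $a$, let $R(a)$ be the least expected cost of slow-plant slacks and future costs, subject to (1) for the slow plants. In this minimization, the final volumes of fast plants are free in $[0,V_h]$. The function $R$ is finite, convex, and polyhedral.

Use the pairing $\langle\lambda,a\rangle=\sum p_s\lambda_{hts}a_{hts}$. Since slacks can absorb any change in $a$, the conjugate $R^*$ has its domain in the box $\mathcal B=\{|\lambda_{hts}|\le\Lambda_h\}$. Define

$$W(\lambda)=\min_\omega\{c(\omega)+\langle\lambda,a(\omega)\rangle\},\qquad \theta(\lambda)=W(\lambda)-R^*(\lambda).$$

An optimal solution restricts to some $\omega$ with $c(\omega)+R(a(\omega))\le f_*$. Hence $\theta\le f_*$.

To *evaluate* $\lambda$ means to compute $W(\lambda)$ and a minimizer. This consists of independent mixed-integer problems, one per window. The minimizers $\omega_j$ found so far give the model

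$$\hat\theta(\lambda)=\min_j\{c(\omega_j)+\langle\lambda,a(\omega_j)\rangle\}-R^*(\lambda)\ge\theta(\lambda).$$

Let $f^{\rm low}$ be the largest evaluated value of $\theta$. By linear-programming duality,

$$f^{\rm up}:=\max\hat\theta=\min_{\alpha\ge0,\ \sum\alpha_j=1}\Big\{\sum_j\alpha_jc(\omega_j)+R\Big(\sum_j\alpha_ja(\omega_j)\Big)\Big\}. \tag{3}$$

Both numbers are updated after every evaluation. Note that $f^{\rm up}$ bounds the relaxation, and not $f_*$.

**Algorithm 1: Window Level Decomposition.**

1. Let $\ell$ be the smallest power of two with $\mathrm{err}(\ell)\le\varepsilon\kappa/4$. If $\ell>T$, solve the problem directly, set $f^{\rm low}=f_*$, and stop.
2. Evaluate $\lambda=0$, and then evaluate a maximizer of $\hat\theta$.
3. While $f^{\rm up}-f^{\rm low}>\varepsilon\kappa T/4$, run a *phase*:
   - Set $\Delta=f^{\rm up}-f^{\rm low}$ and $f^{\rm lev}=f^{\rm low}+\Delta/2$.
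   - While $f^{\rm up}\ge f^{\rm lev}$ and $f^{\rm low}<f^{\rm lev}-\Delta/4$, project the last evaluated point onto $\{\hat\theta\ge f^{\rm lev}\}$ and evaluate the projection.
4. Let $\alpha$ solve (3). Independently for each window, draw $j$ with probability $\alpha_j$ and take that window's plan from $\omega_j$. Join the plans as in Lemma 1.
5. Repeat Step 4 until the cost is at most $f^{\rm low}+\varepsilon\kappa T$.

Projections use the norm $\|\lambda\|^2=\sum p_s(\Phi_h/\Lambda_h)\lambda_{hts}^2$. All master problems are linear or convex quadratic programs.

### 2.2. Convergence Analysis

Throughout this section, we assume H1–H3 and $0<\varepsilon\le1$.

**Lemma 1.** *Let $\ell\le T$, and let $\omega$ consist of independent, finitely supported random window plans. They can be joined into a feasible solution of expected cost at most*

$$\mathbb E\,c(\omega)+R(\mathbb E\,a(\omega))+T\,\mathrm{err}(\ell).$$

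**Proof of Lemma 1.** We keep the sampled hydro statuses, releases, and generation. Fix volumes $\bar v$ and slacks $\bar r$ attaining $R(\mathbb E\,a(\omega))$.

*Thermal units.* Suppose that a unit has a feasible history through period $t$, and that a window begins at $t+1$. If the unit is on, ramp it linearly to $\underline P_g$ over $D$ periods and then keep it off for $D$ periods. If it is off, keep it off for $2D$ periods.

Let $t'=t+3D+1$. If $t'$ lies in the window and the sampled plan is on at $t'$, start at $\underline P_g$ in period $t+2D+1$ and ramp linearly to the planned output at $t'$. Otherwise remain off. Follow the plan from $t'$ onward. If the window ends earlier, truncate the construction there.

By H2, the extended history is feasible. Its statuses do not depend on the scenario. Offset each change of output by shedding or surplus at the same bus, so that network flows are unchanged. Each window adds at most $\kappa_0$ to the cost, and there are at most $2T/\ell$ windows.

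*Fast plants.* Use slack to reach the planned entering volume of each window, and to reach the final volume chosen in $R$. The added slack is at most

$$(\lceil T/\ell\rceil+1)V_h\le3T\Phi_h\tau_h/\ell.$$

*Slow plants.* Fix a plant and a scenario, and drop their indices. Group the windows into blocks of $k=\lfloor\tau/\ell\rfloor\ge\tau/(2\ell)$ windows, the last possibly shorter. There are at most $2T/(k\ell)$ blocks.

Number the periods of one block $1,\dots,b$. Let $A_t$ be the sampled cumulative net inflow, with $A_0=0$. Put $\bar A_t=\mathbb EA_t$ and $\xi=\max_t|A_t-\bar A_t|$. Since $b\Phi\le V$, the intervals

$$\mathcal J=\bigcap_{t=0}^b[-A_t,V-A_t],\qquad \bar{\mathcal J}=\bigcap_{t=0}^b[-\bar A_t,V-\bar A_t]$$

are nonempty. Their corresponding endpoints differ by at most $\xi$.

The sequence $\bar w_t=\bar v_t-\bar A_t$ has increments $\bar r_t$. Its maximum is at least the left endpoint of $\bar{\mathcal J}$, and its minimum is at most the right endpoint. Its linear interpolation thus passes through some $\bar m\in\bar{\mathcal J}$, so

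$$\sum_t|\bar r_t|\ge|\bar w_0-\bar m|+|\bar m-\bar w_b|.$$

Choose $m\in\mathcal J$ with $|m-\bar m|\le\xi$. Keep the volumes $\bar v_0$ and $\bar v_b$, and set $v_t=m+A_t\in[0,V]$ for $0<t<b$. The slack needed is at most

$$|\bar w_0-m|+|m-(\bar v_b-A_b)|\le\sum_t|\bar r_t|+3\xi.$$

At window ends, $A_t-\bar A_t$ is a martingale whose increments have variance at most $(\Phi\ell)^2$. Within a window, it moves by at most $2\Phi\ell$. Doob's $L^2$ inequality gives $\mathbb E\xi\le4\Phi\ell\sqrt k$. Summing over blocks, the expected added slack is at most

$$24\Phi T/\sqrt k\le34\Phi T\sqrt{\ell/\tau}.$$

All final volumes agree with those chosen in $R$, so the future cost is unchanged. Adding the three contributions proves the claim. $\square$

A reservoir contributes substantially to (2) only when $\ell$ is near its storage time. This gives a window length that is independent of all volumes.

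**Lemma 2.** *The window length of Algorithm 1 satisfies*

$$\ell\le\min\{2^{492/\varepsilon},\ (80/\varepsilon)^{3H+1}\}. \tag{4}$$

**Proof of Lemma 2.** Put $\eta=\varepsilon/4$. For every $\tau\ge0$,

$$\sum_{i\ge0}\chi(\tau/2^i)\le6+\frac{34}{1-2^{-1/2}}<123.$$

Hence $\sum_i\mathrm{err}(2^i)\le123\kappa$. One of the first $\lceil123/\eta\rceil$ powers of two therefore has $\mathrm{err}\le\eta\kappa$, which gives the first bound.

Next, $\chi(\tau_h/\ell)>\eta$ implies $\tau_h\eta^2/1156<\ell<3\tau_h/\eta$. Each reservoir thus excludes at most $\log_2(6936/\eta^3)$ powers of two. The condition $2/\ell>\eta$ excludes at most $\log_2(4/\eta)$ more. Some remaining power is at most $(4/\eta)(6936/\eta^3)^H\le(20/\eta)^{3H+1}$, and it has $\mathrm{err}\le\eta\kappa$. $\square$

**Theorem 1.** *Under H1–H3, Algorithm 1 returns a bound $f^{\rm low}\le f_*$ and a feasible solution of cost at most $f^{\rm low}+\varepsilon\kappa T$. It makes $O(\varepsilon^{-2})$ evaluations, with an absolute constant, and executes Step 4 at most twice in expectation. Every mixed-integer problem it solves spans at most $\ell$ periods, where $\ell$ satisfies (4).*

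**Proof of Theorem 1.** The case $\ell>T$ is immediate. Otherwise, $\mathcal B$ has diameter at most $2\sqrt{\kappa T}$, and the Cauchy–Schwarz inequality gives $|\langle\lambda,a(\omega)\rangle|\le\sqrt{\kappa T}\|\lambda\|$. If $\lambda'$ has been evaluated, then

$$\hat\theta(\lambda)-\theta(\lambda)\le2\sqrt{\kappa T}\,\|\lambda-\lambda'\|\qquad(\lambda\in\operatorname{dom}R^*). \tag{5}$$

The term $R^*$ cancels here, which is why the volumes do not appear. In particular, the gap after Step 2 is at most $4\kappa T$.

Consider a phase that starts from $\lambda_0$ and computes $\lambda_1,\dots,\lambda_N$. For $1\le i<N$, we have $\theta(\lambda_i)<f^{\rm lev}-\Delta/4$. By (5),

$$\|\lambda_i-\lambda_{i-1}\|>\frac{\Delta}{8\sqrt{\kappa T}}.$$

The level sets are convex and nested, and $\lambda_N$ belongs to all $N$ of them. The projection inequality gives

$$\sum_{i=1}^N\|\lambda_i-\lambda_{i-1}\|^2\le\|\lambda_0-\lambda_N\|^2\le4\kappa T.$$

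Hence $N\le1+256(\kappa T/\Delta)^2$. Each phase starts with $\Delta>\varepsilon\kappa T/4$ and ends with a gap of at most $3\Delta/4$. Summing over phases gives $O(\varepsilon^{-2})$ evaluations.

By (3) and Lemma 1, the cost in Step 4 exceeds $f^{\rm low}$ by at most $\varepsilon\kappa T/2$ in expectation. This excess is nonnegative. By Markov's inequality, each trial succeeds with probability at least $1/2$. $\square$

**Corollary 1.** *Under H1–H3, a solution of cost at most $f_*+\varepsilon\kappa T$ can be computed in expected time $2^{O(n\ell)}$ times a polynomial in the input size, with $\ell$ as in (4).*

**Proof of Corollary 1.** If $\ell>T$, enumerate the commitments. Otherwise, the plans of a window form a union of at most $2^{n\ell}$ polyhedra. The disjunctive formulation [18] assigns a weight and a scaled copy of the variables to each nonempty polyhedron. It expresses the minimum of $\mathbb Ec+R(\mathbb Ea)$ as a linear program of the stated size, with value at most $f_*$.

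A copy of weight zero has zero net inflow, by H1, and nonnegative cost, so it can be discarded. Apply Lemma 1 to the resulting distributions and repeat as in Step 5. $\square$

### 2.3. Hard Water Balances

In the following case, the slacks in (1) do not change the problem.

**Proposition 1.** *Suppose that the river network is acyclic and each plant has at most one downstream neighbor. Suppose also that natural inflows are nonnegative, minimum discharges are zero, and each plant can spill its largest possible total inflow. Let the production bound of $h$ be nonnegative and $\rho_h$-Lipschitz in its own discharge and spillage, and let $F_s$ be $\beta$-Lipschitz, both in the $\ell_1$ norm. Assume*

$$\Lambda_h\ge\beta+CL\sum_{h'}\rho_{h'},$$

*where $h'$ ranges over $h$ and the plants downstream of it. Then every solution can be converted to one with $r=0$ and no larger cost.*

**Proof of Proposition 1.** Fix a scenario and process the plants from upstream to downstream. Keep the planned release unless the volume would leave $[0,V_h]$. In that case, reduce the release or add spillage just enough to stay in the interval. The assumptions make both corrections feasible.

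Let $X_h$ be the total absolute change in release, and $d_h$ the change in final volume. Every correction moves the volume toward its planned value without passing it. Therefore

$$X_h+|d_h|\le\sum_t|r_{ht}|+\sum_{h'\text{ directly upstream}}X_{h'}.$$

Thus $X_h$ is at most the total absolute slack at $h$ and upstream of it, and $\sum_h|d_h|\le\sum_{h,t}|r_{ht}|$. Replace the lost generation, at most $\rho_hX_h$, by shedding. The penalties saved cover this cost and the change in $F_s$. $\square$

## 3. Modeling Details and Case Studies

We now construct systems with storage at every time scale. They have one thermal unit and no hydro statuses, and they satisfy H1–H3.

### 3.1. Label Trees

Let $T=2^{K+1}$. The dyadic intervals with at least two periods form a binary tree of depth $K$. Give node $I$ the weight $w_I=|I|/T$.

A *label tree* has a set $\Sigma_j$ of at most $M$ labels at each depth $j$, with $\Sigma_K=\{0,1\}$. Each edge from a parent $I$ to a child $I'$ carries maps $\varphi$ and $\psi$ from their respective label sets to a common set. A labeling is *consistent* if the two images agree on every edge.

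Given bits $x_I$ at the leaves, a *fractional labeling* assigns a distribution $\pi_I$ on labels to each node, with the point mass at $x_I$ at each leaf. Its *defect* is

$$\sum_{\text{edges }(I,I')}w_{I'}\,\mathrm{TV}(\varphi_*\pi_I,\psi_*\pi_{I'}),$$

where TV is total variation distance and $\varphi_*$ denotes the image of a measure. Equivalently, the defect is the expected sum of the edge errors along a uniformly random root-to-leaf path.

### 3.2. A Hydrothermal System That Checks Labelings

A *cascade* is a reservoir followed by a chain of run-of-river plants without natural inflow. Every plant has discharge in $[0,1]$, no spillage, and generation between zero and its discharge. There are no transmission lines. We set $CL=\Lambda_h=2$ and $F_s=0$. The *output* of a cascade in a period is the largest discharge among its plants.

A *requirement* states that the outputs of certain cascades sum to at least $d$. It is implemented by a bus with load $d$, at which each of these cascades has one plant. Wind at that bus is 0 when the requirement is active and $d$ otherwise. Activity can therefore depend on the period and the scenario.

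In any solution, an active requirement holds up to the load shed at its bus. Conversely, if it holds and no water slack is used, curtailment balances the bus at no cost.

The thermal unit produces exactly 1 when on, at cost 1. It has no start-up cost and no intertemporal restriction. A *base cascade* starts with volume $T/2$ and has no inflow. It shares with the unit a bus of constant load 1. Denote its output by $y_t$ and the unit's status by $x_t$.

To attach a label tree, create two *banks* at each depth $j$. Successive nodes of that depth use the banks alternately. A bank has two cascades for each label, with reservoirs of capacity $|I|/2$ that are initially full. Their inflow is 0 while the bank is in use and 1 otherwise.

For $t$ in the first half of $I$, call the outputs of the two cascades of label $\sigma$ respectively $Y_t^+(I,\sigma)$ and $Y_t^-(I,\sigma)$. In the second half, exchange the two names. For $t\in I$, require

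$$Y_t^+(I,\sigma)+Y_t^-(I,\sigma)\ge1\ \ \forall\sigma,\qquad \sum_\sigma Y_t^+(I,\sigma)\ge1,\qquad \sum_\sigma Y_t^-(I,\sigma)\ge|\Sigma_j|-1. \tag{6}$$

For each edge $(I,I')$, each $c$ in the image of $\psi$, and $t\in I'$, require

$$\sum_{\varphi(\sigma)=c}Y_t^+(I,\sigma)+\sum_{\psi(\sigma')=c}Y_t^-(I',\sigma')\ge|\psi^{-1}(c)|. \tag{7}$$

For each leaf $I=\{t,t+1\}$, require

$$y_t+Y_t^+(I,1)\ge1,\qquad y_{t+1}+Y_{t+1}^+(I,0)\ge1. \tag{8}$$

The *bit* of this leaf is $x_I=x_t$.

Several trees may share the unit and the base cascade. Their edge maps may depend on the scenario, while their label sets may not. Each tree adds at most $4M(K+1)$ reservoirs, all with $\Phi_h=1$.

**Lemma 3.** *Fix a scenario.*

*(a) Suppose that given leaf bits extend to consistent labelings of all attached trees. Use the statuses $(x_I,1-x_I)$ on each leaf. Then there is a dispatch of cost $T/2$, without water slack, in which $Y_t^+(I,\cdot)$ is the indicator of the label of $I$.*

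*(b) Consider any feasible solution, possibly after adding further cascades and requirements. Let $T/2+E$ be its cost in the scenario, and let $Z$ be its total shedding and absolute water slack. Then $Z\le E$. Each tree has a fractional labeling of defect at most $40E/T$. Its root distribution is within $6E/T$, in $\ell_1$, of the time average of $Y_t^+(\mathrm{root},\cdot)$.*

**Proof of Lemma 3.** For (a), take $Y^+$ as stated, $Y^-=1-Y^+$, and $y_t=1-x_t$. Each cascade in use releases exactly $|I|/2$. When idle, it refills and then passes its inflow. The base cascade releases $T/2$. Requirements (6)–(8) hold, and the unit runs for $T/2$ periods.

For (b), let $X=\sum_tx_t$. The base cascade's water budget and the unit's bus together give $X\ge T/2-Z$. The cost is at least $X+2Z$. Hence $Z\le E$ and $X\le T/2+E$.

Fix a tree. Charge to node $I$ the absolute water slack of its bank during $I$, the shedding in (6), and the shedding in (7) for the edge above $I$. Let $\zeta_I$ be this charge divided by $|I|/2$. The charges are disjoint, so

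$$\sum_Iw_I\zeta_I\le2Z/T. \tag{9}$$

*Nodes.* Use subscripts $L$ and $R$ for averages over the two halves of $I$. For each label $\sigma$, the two water budgets and (6) give

$$\begin{aligned}Y_L^++Y_R^--1&\le e_1,&\qquad Y_L^-+Y_R^+-1&\le e_2,\\ Y_L^++Y_L^--1&\ge-e_3,& Y_R^++Y_R^--1&\ge-e_4,\end{aligned}$$

where the $e_i\ge0$ are disjoint parts of $\zeta_I$. The left sides in the two rows have equal sums. Each therefore has absolute value at most $\zeta_{I\sigma}:=e_1+e_2+e_3+e_4$, and $|Y_L^+-Y_R^+|\le2\zeta_{I\sigma}$.

The other two requirements in (6) now give $|\sum_\sigma Y_L^+(I,\sigma)-1|\le\zeta_I$. Let $\pi_I$ be the normalization of $Y_L^+(I,\cdot)$, or any distribution if this vector is zero. Then

$$\|\pi_I-Y_L^+\|_1\le\zeta_I,\qquad\|\pi_I-Y_R^+\|_1\le3\zeta_I. \tag{10}$$

*Edges.* Let bars denote averages over the child $I'$. Average (7) and use $\bar Y^+(I',\sigma')+\bar Y^-(I',\sigma')\le1+\zeta_{I'\sigma'}$. Summing over $c$ gives

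$$\sum_c\big(\psi_*\bar Y^+(I')(c)-\varphi_*\bar Y^+(I)(c)\big)_+\le\zeta_{I'}.$$

By (10), the edge error is at most $4\zeta_{I'}+3\zeta_I$. By (9), the weighted sum of these errors is at most $14Z/T$.

*Leaves.* Put $u_t=x_t+y_t-1$. These numbers sum to at most $E+Z$, and their negative parts sum to at most $Z$. Thus $\sum_t|u_t|\le E+3Z$.

Let $u'_t$ be the left side of (8) in period $t$, minus 1. Its negative parts also sum to at most $Z$. By (10),

$$\sum_tu'_t\le\sum_ty_t-T/2+4\sum_{\text{leaves}}\zeta_I\le5Z,$$

so $\sum_t|u'_t|\le7Z$. In the first period of a leaf, $u_t-u'_t=x_I-Y_t^+(I,1)$. Hence

$$\sum_{\text{leaves}}|x_I-\pi_I(1)|\le E+11Z\le12E.$$

Replacing the leaf distributions by point masses adds at most $24E/T$ to the weighted errors. The defect is thus at most $40E/T$. The root estimate follows from (9) and (10). $\square$

### 3.3. Two Case Studies

**Case study 1.** There is one scenario and one tree, with labels $\{0,1\}$ and identity maps. Add two cascades $G_0,G_1$ with capacity $T$, initial volume $T/2$, and no inflow. In every period, require

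$$\text{output of }G_\sigma+Y_t^+(\mathrm{root},1-\sigma)\ge1,\qquad\sigma=0,1. \tag{11}$$

Here $\kappa=O(\log T)$.

**Case study 2.** Take a formula with three literals per clause, whose variables are indexed by $z\in\{0,1\}^J$, with $J\ge2$. Let $q=2^b$ be the least power of two exceeding $J$. Identify the field $\mathbb F$ of order $q$ with $\mathbb F_2^b$, and set $K=(J+1)b$.

A node at depth $ib$ is *major of rank $i$*. Its address is a tuple $(r_1,\dots,r_i)\in\mathbb F^i$. The leaves have rank $J+1$. For each variable $z$, define a label tree as follows.

- For $i<J$, the labels at depths $ib,\dots,ib+b-1$ are the affine maps $g:\mathbb F\to\mathbb F$. The *value* of $g$ is $g(z_{i+1})$.
- At depths $Jb,\dots,K-1$, the labels are the maps $r\mapsto\langle r,c\rangle\in\mathbb F_2$, for $c\in\mathbb F$. The value of such a map is $c$.
- The value of a leaf label is the bit itself.
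- On an edge entering the major node $(r_1,\dots,r_i)$, we take $\varphi(g)=g(r_i)$, and $\psi$ is the value map. All other edges carry identity maps.

Attach three trees, and create one equally likely scenario per clause. In that scenario, the trees have the edge maps of the clause's three variables. Call a root label *satisfying* if its value is the bit that makes its literal true. In every period, require

$$\sum_{k=1}^3\ \sum_{g\text{ satisfying}}Y_t^+(\mathrm{root}_k,g)\ge1. \tag{12}$$

Here $M=q^2$, so both $H$ and $\kappa$ are $O(J^3\log J)$, while $T=2^{O(J\log J)}$. Only $O(q)$ pairs of edge maps occur. Reusing a bus whenever the same requirement recurs, the whole system has a number of buses and plants polynomial in $J$.

## 4. Results

A *temporal Lagrangian bound* gives each window its own copy of its entering state, dualizes the linking equalities, and solves every window exactly. Such a bound is at most the expected cost of any random window solutions that satisfy the linking equalities in expectation.

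**Theorem 2.** *In Case study 1, $f_*\ge T/2+T/94$, whereas every temporal Lagrangian bound with windows of at most $T/2$ periods is at most $T/2$. Consequently, windows of $2^{\Omega(1/\varepsilon)}$ periods are necessary for such bounds to be within $\varepsilon\kappa T$ of $f_*$ on all instances satisfying H1–H3.*

**Proof of Theorem 2.** Consider a solution of cost $T/2+E$. Requirement (11), the two water budgets, and Lemma 3(b) give $\pi_{\rm root}(\sigma)\ge1/2-7E/T$ for both labels. The root distribution is therefore at least this far, in total variation, from the point mass at every leaf. The triangle inequality along a random path gives

$$1/2-7E/T\le40E/T,$$

so $E\ge T/94$.

Now take the two constant labelings, each with probability $1/2$, and operate them as in Lemma 3(a). Under label $\sigma$, cascade $G_\sigma$ releases 1 per period and $G_{1-\sigma}$ releases nothing.

In the first window, use the true initial volumes. They suffice because the window has at most $T/2$ periods. In later windows, give $G_\sigma$ the volume $T-t$ at time $t$, and give $G_{1-\sigma}$ the volume 0. Under either rule, each mean volume is $(T-t)/2$. All linking equalities thus hold in expectation, and the expected cost is $T/2$.

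Finally, $\kappa=O(\log T)$, so $\varepsilon\kappa<1/94$ for some $T=2^{\Omega(1/\varepsilon)}$. $\square$

The next result applies to all algorithms. We use the PCP theorem [19] in the following form. There are a constant $\gamma_0>0$ and a polynomial-time transformation of 3-CNF formulas that preserves satisfiability. It sends each unsatisfiable formula to one in which every assignment falsifies at least a fraction $\gamma_0$ of the clauses.

The Exponential Time Hypothesis (ETH) [20] implies that 3-SAT on $N$ variables cannot be decided in time $2^{o(N)}$. For randomized algorithms, we use its bounded-error version.

**Theorem 3.** *There are a constant $\gamma>0$ and a reduction, running in time $N^{O(\log\log N)}$, from 3-SAT on $N$ variables to SHTUC instances satisfying H1–H3, with these properties:*

- *there is one thermal unit and no hydro status variable;*
- *$H$ and $\kappa$ are $O(\log^3N\,\log\log N)$;*
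- *$f_*=T/2$ if the formula is satisfiable, and $f_*\ge(1/2+\gamma)T$ otherwise.*

*The last property also holds with hard water balances. Under ETH, for every $c<1/3$, no algorithm finds solutions of cost at most $f_*+\varepsilon\kappa T$ in time $2^{2^{\varepsilon^{-c}}}$ times a polynomial in the input size, even for $n=1$.*

**Proof of Theorem 3.** Apply the PCP transformation and build Case study 2, with $J=O(\log N)$. Section 3.3 gives the size bounds.

*Satisfiable formulas.* Let $\Pi:\mathbb F^J\to\mathbb F$ be the multilinear polynomial that agrees with a satisfying assignment on $\{0,1\}^J$. Give the leaf $(r_1,\dots,r_{J+1})$ the bit

$$\langle r_{J+1},\Pi(r_1,\dots,r_J)\rangle.$$

These bits do not depend on the scenario. In the tree of variable $z$, give a major node of rank $i<J$ the label

$$r\mapsto\Pi(r_1,\dots,r_i,r,z_{i+2},\dots,z_J).$$

At rank $J$, use the label of value $\Pi(r_1,\dots,r_J)$. Copy labels along identity edges. This labeling is consistent and has root value $\Pi(z)$, so (12) holds. Lemma 3 gives $f_*=T/2$, attained without water slack.

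*Agreement between scenarios.* Fix any leaf bits and a variable $z$. Take two fractional labelings of its tree, with defects $\eta$ and $\eta'$. Choose a uniformly random major node of rank $i$, and draw a label there from each labeling, independently. Let $d_i$ be the probability that the two values differ. The leaves are the same point masses, so $d_{J+1}=0$.

Let $\eta_i,\eta_i'$ be the parts of the defects on edges between ranks $i$ and $i+1$. Labels $g,g'$ with different values are different maps. For a uniform $r\in\mathbb F$, they satisfy $g(r)\ne g'(r)$ with probability at least $1-1/q$ if $i<J$, and with probability $1/2$ if $i=J$.

Compare the law of $g(r)$ with the law of the value at the next major node in direction $r$. Their total variation distance is at most the sum of the edge errors between the two nodes. Averaging over the node and $r$ gives

$$(1-1/q)\,d_i\le d_{i+1}+\eta_i+\eta_i'\quad(i<J),\qquad d_J/2\le\eta_J+\eta_J'.$$

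Since $q>J$, we have $(1-1/q)^{-J}\le e$. Therefore

$$d_0\le2e(\eta+\eta'). \tag{13}$$

This also applies when the two labelings coincide. A fractional labeling of small defect thus has a nearly deterministic root value, and that value is determined by the leaf bits.

*Unsatisfiable formulas.* Take any feasible solution, with cost $T/2+E_s$ in scenario $s$. Lemma 3(b) gives three fractional labelings of defect at most $\eta_s=40E_s/T$. All scenarios share the leaf bits, because these are first-stage decisions.

For each variable that occurs in the formula, select an occurrence whose scenario has the least $\eta_s$. Let $m_z$ be its most likely root value. Assign $m_z$ to the variable if it is a bit, and assign 0 otherwise.

Consider any occurrence of $z$, in a scenario $s$. Apply (13) to the selected labeling and itself. The largest atom of a distribution is at least its collision probability, so the selected root value differs from $m_z$ with probability at most $11\eta_s$. Applying (13) to the two occurrences then shows that the root value in $s$ differs from $m_z$ with probability at most $22\eta_s$.

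If the assignment falsifies clause $s$, the satisfying labels at its three roots consequently have total mass at most $66\eta_s$. By (12) and Lemma 3(b), that mass is at least $1-19E_s/T$. Hence $E_s\ge T/2659$.

At least a fraction $\gamma_0$ of the clauses is falsified, and every $E_s$ is nonnegative. Thus $f_*\ge(1/2+\gamma)T$ with $\gamma=\gamma_0/2659$. Forbidding water slack can only increase this value.

*Running time.* Choose $\varepsilon=\gamma/(2\kappa)$. A solution within $\varepsilon\kappa T$ of the optimum decides satisfiability. For $c<1/3$, we have $\varepsilon^{-c}=o(\log N)$. The supposed algorithm would decide 3-SAT in time $2^{N^{o(1)}}$, contradicting ETH. $\square$

The gap in Theorem 3 is a fixed fraction of the optimal value. The same proof therefore applies to a sufficiently small constant *relative* tolerance. Under ETH, that tolerance cannot be reached in time $2^{2^{H^c}}$ times a polynomial, for any $c<1/3$.

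## 5. Conclusions

Under H1–H3, solving a two-stage SHTUC problem to additive accuracy $\varepsilon\kappa T$ reduces to $O(\varepsilon^{-2})$ rounds of independent window problems. The bound on their length does not depend on the horizon, the number of scenarios, or the reservoir volumes. For a fixed number of reservoirs, it is polynomial in $1/\varepsilon$. When storage is present at many time scales, exponentially long windows can be necessary, and under ETH so is doubly exponential computation.

These are worst-case results. The constants are large, $\kappa$ includes penalty prices, and we make no claim about practical running times. The top exponent also remains undetermined: the upper bound has $\varepsilon^{-1}$, while the lower bound has $\varepsilon^{-c}$ for every $c<1/3$. Finally, the hard systems use cascades that feed electrically separate buses. Whether a single-bus system admits a singly exponential scheme is open.
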